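# The best linear rate of the PRP method with a trust region test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Lu and Wei use the Polak–Ribière–Polyak (PRP) parameter only when it passes a trust region test with threshold $\mu_2$, and otherwise use a parameter damped by $1/\mu_1$. We study the worst-case asymptotic convergence factor of this method with exact line search. The worst case is taken over twice continuously differentiable, uniformly convex functions of any dimension and scale with condition number at most $\kappa$. (i) For $\mu_1\ge4$, $1<\mu_2\le\sqrt3$ and $\kappa>(\mu_2+1)/(\mu_2-1)$, the factor is exactly that of steepest descent. (ii) If $\mu_2\to0$ and $\kappa\mu_2^2\to\infty$, its infimum over $\mu_1$ is $1-(1+o(1))\min\{2\sqrt2/(\kappa\mu_2),\,\mu_2^2/2\}$. (iii) Its infimum over all positive $\mu_1,\mu_2$ is $1-(1+o(1))(2/\kappa)^{2/3}$ as $\kappa\to\infty$. The rates in (ii) and (iii) are attained when $\mu_1=\infty$, that is, by PRP restarted by an angle test, and also by sufficiently large finite $\mu_1$.

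*MSC:* 65K05

*Keywords:* Conjugate gradient method; Trust region property; Restart; Convergence rate; Lower bound

## 1. Introduction

A conjugate gradient method for $\min_{x\in\mathbb R^n}f(x)$ computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Yuan, Lu and Wei [1] accept the PRP parameter $\beta_k^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$ of [2] only if

$$|\beta_k^{PRP}|\le\frac{\|g_{k+1}\|}{\mu_2\max\{\|g_k\|,\|d_k\|\}}.\tag{1.2}$$

Otherwise they use a second formula containing a constant $\mu_1$. Their parameters satisfy $\mu_1>4$ and $\mu_2>1$. For twice continuously differentiable $f$ with

$$mI\preceq\nabla^2f(x)\preceq\kappa mI\qquad\text{for all }x,\tag{1.3}$$

they obtain linear convergence with a factor $1-c/\kappa^2$ [1, Theorem 3.2].

With exact line search, (1.2) bounds the angle between the PRP direction and $-g_{k+1}$. Angle tests are a common restart criterion [3,4], and related tests give complexity bounds for nonconvex problems [5]. The sharp rate that follows from an angle bound alone is worse than that of steepest descent [6]. Das Gupta et al. [7] apply that rate to PRP, and give examples on which PRP does no better than steepest descent.

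Crowder and Wolfe [8] and Powell [9] showed that a nonstandard first direction can make conjugate gradients converge only linearly on a quadratic. Kuruzov, Dorofeev and Gasnikov [10] obtain a factor $1-O(1/\kappa)$ for the plane-search form of conjugate gradients, even on smooth functions that are quadratic near the minimizer. Restarts of fixed length were studied by Forsythe [11].

These results do not say what the test itself gains or costs. How far can the rate in [1] be improved if both parameters may be chosen freely?

Let $\kappa>1$, and let $\mathcal F_n(\kappa)$ be the class of $C^2$ functions on $\mathbb R^n$ satisfying (1.3) for some $m>0$. The *factor* of a run is $\limsup_k\|x_k-x^*\|^{1/k}$, where $x^*$ is the minimizer. It is zero if the run terminates. Let $R_n(\kappa,\mu_1,\mu_2)$ be the supremum of the factor, under exact line search, over $f\in\mathcal F_n(\kappa)$ and all $x_0$. Put $R_\infty=\sup_nR_n$. Our main result is

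$$\inf_{\mu_1,\mu_2>0}R_\infty(\kappa,\mu_1,\mu_2)=1-(1+o(1))\Big(\frac2\kappa\Big)^{2/3}\qquad(\kappa\to\infty).\tag{1.4}$$

An asymptotically optimal threshold is $\mu_2=2^{5/6}\kappa^{-1/3}$, which lies outside the range of [1]. A well-chosen test therefore improves on the worst-case order of both steepest descent and unsafeguarded PRP. No choice gives $1-c/\sqrt\kappa$ uniformly in the dimension.

Two obstructions meet in (1.4). If the test is strict, a brief rise of the gradient norm can trigger it again and again. If the test is loose, it never interrupts a slow spiral of the kind found in [8–10]. We construct both and prove a matching upper bound.

Section 2 states the algorithm. Section 3 proves the upper bounds, and Section 4 gives the examples and the sharp rates. Section 5 concludes.

## 2. Algorithm

The following is the method of [1] with exact line search, zero stopping tolerance and a larger parameter range.

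**Algorithm 1.**

Step 0: Take $x_0$, $\mu_1\in(0,\infty]$ and $\mu_2>0$. Put $d_0=-g_0$ and $k=0$.

Step 1: Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$, and put $x_{k+1}=x_k+\alpha_kd_k$. The run ends as soon as a gradient vanishes.

Step 2: If (1.2) holds, *accept*: put $\beta_k=\beta_k^{PRP}$. Otherwise *reject*: put

$$\beta_k=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{\mu_1\max\{\|g_k\|\|g_{k+1}\|,\,|s_k^Ty_k|\}}.\tag{2.1}$$

Step 3: Form $d_{k+1}$ by (1.1), increase $k$, and return to Step 1.

When $\mu_1=\infty$, a rejection is a restart. Throughout, we write

$$\tau=\frac1{\mu_2},\qquad\gamma=\frac{\tau}{\sqrt{1+\tau^2}},\qquad\chi=\frac{\kappa-1}{\kappa+1},\qquad\rho_k=\|g_k\|,$$

$$T_k=\frac{\|d_k\|^2}{\rho_k^2},\qquad\widehat T_{k+1}=1+\frac{(\beta_k^{PRP})^2\|d_k\|^2}{\rho_{k+1}^2}.$$

**Remark.** (i) Since $g_{k+1}^Td_k=0$, we have $g_k^Td_k=-\rho_k^2$ and $\|d_k\|\ge\rho_k$. Hence (1.2) is equivalent to

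$$\widehat T_{k+1}\le1+\tau^2,\tag{2.2}$$

and $T_{k+1}=\widehat T_{k+1}$ after an acceptance.

(ii) Descent independent of the line search can be kept for $\mu_2\le1$. Following Cheng [12], replace $d_k$ in the direction update by its projection onto $g_{k+1}^\perp$. This changes nothing under exact line search.

(iii) Formula (2.1) is not invariant under multiplication of $f$ by a constant. As in [1], the scale $m$ in (1.3) is unrestricted. For finite $\mu_1$, our quadratic examples use a small $m$.

## 3. Properties and convergence analysis

By (1.3), the factor of a run equals $\limsup_k\rho_k^{1/k}$. Also, $R_n$ is nondecreasing in $n$, because unused quadratic variables can be added.

**Lemma 3.1.** *Let $f$ satisfy (1.3) and let $\mu_1\ge4$. Then $T_k\le2+\tau^2$, and $T_k\le1+\tau^2$ if $\tau^2\ge1/3$. At a rejection,*

$$\|d_{k+1}+g_{k+1}\|\le2\sqrt{T_k}\,\rho_{k+1}/\mu_1.\tag{3.1}$$

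*Moreover, $x_k\to x^*$ and $\rho_j^2\le\kappa\rho_k^2$ for $j\ge k$.*

**Proof.** The value (2.1) lies in $[0,\,2\rho_{k+1}/(\mu_1\rho_k)]$. This gives (3.1), and so $T_{k+1}\le1+T_k/4$ at a rejection. The bounds on $T_k$ follow by induction. The last assertions follow from

$$f(x_k)-f(x_{k+1})\ge\frac{\rho_k^2}{2\kappa mT_k},\qquad 2m\le\frac{\rho_k^2}{f(x_k)-f(x^*)}\le2\kappa m.\qquad\square$$

Fix $n\in\{2,3,\dots,\infty\}$. A *model sequence* is a finite sequence $(g_k,d_k)_{k=0}^N$ in a space of finite dimension at most $n$, with all $g_k\ne0$ and $g_0^Td_0=-\rho_0^2$, such that

$$g_{k+1}=g_k+\alpha_kAd_k,\qquad g_{k+1}^Td_k=0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k$$

for some scalars $\alpha_k,\beta_k$ and a symmetric matrix $I\preceq A\preceq\kappa I$. We do not require $d_0=-g_0$.

For such a sequence put $x_k=A^{-1}g_k$ and $F_k=x_k^TAx_k$. Then

$$F_k\le\rho_k^2\le\kappa F_k,\qquad F_k-F_{k+1}=s_k^TAs_k=\frac{\rho_k^4}{d_k^TAd_k},\qquad\beta_k^{PRP}=\frac{g_{k+1}^TAd_k}{d_k^TAd_k}.\tag{3.2}$$

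Since $g_{k+1}=\beta_kd_k-d_{k+1}$, we also have

$$g_{k+2}^Tg_{k+1}=\alpha_{k+1}\beta_k(\beta_k-\beta_k^{PRP})\,d_k^TAd_k.\tag{3.3}$$

**Lemma 3.2.** *Fix $\kappa$, $\mu_2$, $r>0$ and $N\ge1$. Consider a sequence of runs on functions satisfying (1.3) in dimension at most $n$, each with $\mu_1\ge4$ and factor greater than $r$. One can choose a segment of $N$ iterations from each run so that, after scaling and orthogonal changes of coordinates, a subsequence of the segments converges to a model sequence with $\rho_N\ge r^N\rho_0$.*

**Proof.** In each run, $\rho_{k+N}\ge r^N\rho_k$ for infinitely many $k$, since otherwise its factor would be at most $r$. In the $i$th run put $A=\nabla^2f(x^*)/m$. By continuity of the Hessian, we can choose such a $k$ so large that

$$y_j=m\alpha_j(A+E_j)d_j,\qquad\|E_j\|\le1/i\qquad(j\ge k).$$

From $d_j^Ty_j=\rho_j^2$ and (1.3) we get $0<m\alpha_j\le1$.

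Divide the vectors $g_j,d_j$, $k\le j\le k+N$, by $\rho_k$. Compress $A$ and the $E_j$ to their span, which has dimension at most $2N+2$. This preserves the displayed relation and the bounds $I\preceq A\preceq\kappa I$.

By Lemma 3.1 the scaled vectors are bounded, and the scaled gradients have squared norm at least $r^{2N}/\kappa$. The $\beta_j$ are therefore bounded as well. A subsequence of constant dimension converges, and its limit is the required model sequence. $\square$

Call a model sequence *admissible* if, for each $k<N$, one of the following holds:

- (A) $\beta_k=\beta_k^{PRP}$ and $\widehat T_{k+1}\le1+\tau^2$;
- (B) $\beta_k=0$ and $\widehat T_{k+1}\ge1+\tau^2$.

With $P$ ranging over the integers, define

$$C_n=\min_{1\le P<n}\frac{2(P-1)^2+1+\tau^2}{P},\qquad\ell=\min\{n,2\sqrt\kappa\},\qquad\lambda_n=\frac{C_n}{\kappa+2\ell C_n}.\tag{3.4}$$

Note that $2\lambda_n\le1/\ell$.

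**Lemma 3.3.** *Consider an admissible sequence.*

*(a) If $d_0=-g_0$, then $F_N\le e^{1-2\lambda_nN}F_0$.*

*(b) In general, $F_N\le e\kappa(1+\tau^2)\gamma^{-4}\max\{\gamma,e^{-\lambda_n}\}^{2N}F_0$.*

**Proof.** (a) Put $\Phi_k=F_k-\rho_k^2/\kappa\ge0$. Cut the sequence at the restarts (B). Consider one piece with $P\ge1$ steps, and renumber its indices as $0,\dots,P$.

This piece is a run of the linear conjugate gradient method. Thus its gradients are mutually orthogonal, its steps are mutually conjugate, and $x_j$ minimizes $x^TAx$ over the points $p(A)x_0$ with $\deg p\le j$ and $p(0)=1$ [13, Section 5.1]. In particular, $P<n$.

For $u=\sum_{k<P}(-1)^ks_k$ we have $u^TAu=F_0-F_P$ and $Au=-g_0+2g_1-2g_2+\dots\pm g_P$. The inequality $\|Au\|^2\le\kappa u^TAu$ gives

$$\kappa(F_0-F_P)\ge\rho_0^2+4\sum_{0<k<P}\rho_k^2+\rho_P^2.\tag{3.5}$$

Applied to the first step alone, this also gives $F_1\le\Phi_0$.

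*Long pieces.* Suppose $P>\ell$. Since $P<n$, we have $\ell=2\sqrt\kappa$. The Chebyshev bound [13, Section 5.1], applied with polynomials of degree $P-1$ acting on $x_1$, yields

$$\Phi_P\le F_P\le4e^{-4(P-1)/\sqrt\kappa}F_1\le e^{-P/\sqrt\kappa}\Phi_0\le e^{-2\lambda_nP}\Phi_0.\tag{3.6}$$

Here we used $4(P-1)\ge2P$ and $e^{P/\sqrt\kappa}>4$.

*Short pieces ending in a restart.* Suppose $P\le\ell$, and put $S=\sum_{k=0}^P\rho_k^{-2}$. The gradient at the convex combination $S^{-1}\sum_k\rho_k^{-2}x_k$ has squared norm $1/S$. Minimality of $x_P$ gives the known bound $F_P\le1/S$ (cf. [14]).

The recurrence $\widehat T_{k+1}=1+\rho_{k+1}^2T_k/\rho_k^2$ gives $\rho_P^2S=\widehat T_P\ge1+\tau^2$. By (3.5) and the Cauchy–Schwarz inequality,

$$\kappa(\Phi_0-\Phi_P)\ge4\sum_{0<k<P}\rho_k^2+2\rho_P^2\ge\frac{4(P-1)^2+2(1+\tau^2)}S\ge2C_nP\,\Phi_P.$$

Since $\ln(1+t)\ge t/(1+t)$ and $P\le\ell$, we again obtain $\Phi_P\le e^{-2\lambda_nP}\Phi_0$.

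*The last piece.* It satisfies $F_P\le e^{1-2\lambda_nP}\Phi_0$. This follows from (3.6) if it is long, and from $F_P\le\Phi_0$ and $2\lambda_nP\le1$ if it is short. Multiplying the estimates proves (a).

(b) Let $d_j$ be the first direction produced by (B), with $j=N$ if there is none. For $1\le k\le j-2$, (3.3) gives $g_{k+1}^Tg_k=0$. Hence $T_{k+1}=1+\rho_{k+1}^2T_k/\rho_k^2$, and

$$\frac{\rho_{k+1}^2}{T_{k+1}}=\Big(1-\frac1{T_{k+1}}\Big)\frac{\rho_k^2}{T_k}\le\gamma^2\frac{\rho_k^2}{T_k}.$$

For $j\ge2$ it follows that

$$F_j\le\rho_{j-1}^2\le(1+\tau^2)\gamma^{2j-4}\rho_1^2\le\kappa(1+\tau^2)\gamma^{2j-4}F_0.$$

The resulting bound on $F_j$ is trivial for $j<2$. Now apply (a) from index $j$. $\square$

**Theorem 3.1.** *Fix $n,\kappa,\mu_2$ and let $r>\max\{\gamma,e^{-\lambda_n}\}$. Then $R_n(\kappa,\mu_1,\mu_2)\le r$ for all sufficiently large $\mu_1$, including $\mu_1=\infty$. In particular,*

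$$R_n(\kappa,\infty,\mu_2)\le\max\{\gamma,e^{-\lambda_n}\}.$$

**Proof.** By Lemma 3.3(b) and (3.2), there is an $N$ for which every admissible sequence has $\rho_N<r^N\rho_0$. If the assertion fails, there are runs with factor greater than $r$ whose values of $\mu_1$ tend to, or equal, infinity. Apply Lemma 3.2. By (2.2) and (3.1) the limit is admissible, a contradiction. $\square$

**Theorem 3.2.** *If $\mu_1\ge4$, $\mu_2\le\sqrt3$ and $\kappa\ge3$, then $R_\infty(\kappa,\mu_1,\mu_2)\le\chi$.*

**Proof.** Put $q_k=\rho_{k+1}/\rho_k$, and let $\phi_k$ be the angle between $g_k$ and $g_{k+1}$. Then $\beta_k^{PRP}=q_k(q_k-\cos\phi_k)$, and (2.1) lies in $[0,\,q_k(1-\cos\phi_k)/4]$. Call $k$ *good* if $\beta_k$ lies in the closed interval with endpoints $0$ and $\beta_k^{PRP}$.

Since $T_k\le1+\tau^2$, a rejection implies $|q_k-\cos\phi_k|>\gamma\ge1/2$. If $q_k-\cos\phi_k>1/2$, then $1-\cos\phi_k\le3(q_k-\cos\phi_k)$, so $k$ is good. Thus every index is good or satisfies $\cos\phi_k\ge q_k+1/2$. This alternative passes to the limits in Lemma 3.2.

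In such a limit, (3.3) shows that a good index is followed only by good indices. Before the first good index we have $q_k\le1/2\le\chi$.

The quantity $d_{k+1}^TAd_{k+1}$ is a convex function of $\beta_k$ minimized at $\beta_k^{PRP}$. By (3.2), the step after a good index therefore reduces $F$ at least as much as an exact steepest descent step. The Kantorovich bound for that step [13, Theorem 3.3] gives $F_{k+2}\le\chi^2F_{k+1}$.

Altogether $\rho_N^2\le\kappa\chi^{2N-2}\rho_0^2$. If some run had factor greater than $r>\chi$, Lemma 3.2, applied to copies of that run with large $N$, would contradict this. $\square$

## 4. Worst-case examples and sharp rates

We first construct quadratics on which the test fails periodically. Let $e_0,\dots,e_P$ be the standard basis of $\mathbb R^{P+1}$, and let $Je_k=e_{P-k}$.

**Lemma 4.1.** *Let $A$ be symmetric, positive definite and tridiagonal, with nonzero subdiagonal entries, condition number at most $\kappa$, and $AJ=JA$. Suppose that linear conjugate gradients from $g_0=e_0$ give $g_P=\theta e_P$ with $\theta>0$, and that*

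$$\widehat T_k<1+\tau^2\quad(0<k<P),\qquad\widehat T_P>1+\tau^2.\tag{4.1}$$

*Then, for every $\mu_1\in(0,\infty]$, the supremum of the factors of Algorithm 1 on the functions $\frac t2x^TAx$, $t>0$, is at least $\theta^{1/P}$.*

**Proof.** If $\mu_1=\infty$, the method restarts after $P$ steps at $g_P=\theta Jg_0$. By symmetry, $g_{jP}=\theta^jJ^jg_0$ for all $j$.

Let $\mu_1<\infty$. Consider pairs $(g,d)$ near $(e_0,-e_0)$ with $g^T(g+d)=0$, up to a common positive factor. The eigenvalues of $A$ are simple, and no eigenvector is orthogonal to $e_0$. Choose an orthonormal eigenbasis in which the components $e_0^{(i)}$ of $e_0$ are positive. In this basis $J$ is diagonal with entries $\pm1$.

We use local coordinates $(z,w)\in\mathbb R^P\times\mathbb R^P$, where

$$z_i=\ln\frac{g^{(i)}}{g^{(0)}}-\ln\frac{e_0^{(i)}}{e_0^{(0)}},\qquad w_i=\frac{e_i^T(g+d)}{\|g\|}\qquad(1\le i\le P).$$

Let $M_t$ denote $P$ iterations on $\frac t2x^TAx$, followed by multiplication by $J$. By (4.1), near the origin these iterations are $P-1$ acceptances and one rejection.

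The recurrence for $(g_k,d_k)$ depends on $t$ only through $s_k^Ty_k=\rho_k^4/(t\,d_k^TAd_k)$ in (2.1). For small $t$ this term attains the maximum there, so (2.1) is $t$ times a smooth function. Hence $M_t$ extends smoothly to a neighborhood of $t=0$. The map $M_0$ fixes the origin, and its $w$-component vanishes identically.

If $w=0$, the gradient $g'$ after $P$ steps is orthogonal to $g,Ag,\dots,A^{P-1}g$. The vector $(g^{(i)}g'^{(i)})_i$ therefore lies in the one-dimensional kernel of a fixed Vandermonde matrix. This is the relation behind Forsythe's two-cycles [11]. It gives $M_0(z,0)=(-z,0)$, and so, for some matrix $B$,

$$DM_0(0)(z,w)=(-z+Bw,\,0).$$

Since $I-DM_0(0)$ is invertible, $M_t$ has a smooth branch of fixed points $\zeta(t)$ with $\zeta(0)=0$.

It remains to reach $\zeta(t)$ from a state with $d=-g$. Let $X$ be the Banach space of sequences $\xi_j=(z_j,w_j)\in\mathbb R^{2P}$, $j\ge0$, with norm $\sup_j2^j\|\xi_j\|$. Consider the equations

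$$\xi_{j+1}-\big[M_t(\zeta(t)+\xi_j)-\zeta(t)\big]=0\quad(j\ge0),\qquad w\big(\zeta(t)+\xi_0\big)=0.$$

The bracket is smooth and vanishes at $\xi_j=0$. The left sides therefore define a $C^1$ map from a neighborhood of $0$ in $\mathbb R\times X$ to $X\times\mathbb R^P$. The equations linearized in $\xi$ at $0$ are

$$z_{j+1}+z_j-Bw_j=a_j,\qquad w_{j+1}=b_j,\qquad w_0=c.$$

They have exactly one solution in $X$, with $z_j=\sum_{i\ge j}(-1)^{i-j}(a_i+Bw_i)$, and it depends boundedly on the data.

For small $t>0$, the implicit function theorem now gives an orbit that starts with $w=0$, stays near the origin, and converges to $\zeta(t)$. Since $AJ=JA$, this orbit describes a run of Algorithm 1. Along it, $\rho_{(j+1)P}/\rho_{jP}$ converges to a number that tends to $\theta$ as $t\to0$. $\square$

**Theorem 4.1.** *The following bounds hold for every $\mu_1\in(0,\infty]$, even if only quadratics are allowed.*

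*(a) If $\tau<\chi$, then $R_2\ge\chi$.*

*(b) Let $P\ge2$ be an integer and $W\ge P-1$. Suppose that*

$$\Delta:=\frac{2P^2+W}{\kappa-1}<1,\qquad P-2+\frac{P-1}W\le\tau^2\le W(1-\Delta)^2.\tag{4.2}$$

*Then $R_{P+1}\ge(1-\Delta)^{1/P}$.*

**Proof.** (a) Apply Lemma 4.1 with $P=1$ and $A=\begin{pmatrix}1&-\chi\\-\chi&1\end{pmatrix}$. Here $g_1=\chi e_1$ and $\widehat T_1=1+\chi^2$.

(b) Put $\eta=\sqrt{(P-1)/W}\le1$, $\omega=4/(\kappa-1)$ and $a=(1/4+\eta^2/2)^{-1}$. Define $A$ by

$$u^TAu=\omega\|u\|^2+a(u_0-\eta u_1)^2+\sum_{k=1}^{P-2}(u_k-u_{k+1})^2+a(u_P-\eta u_{P-1})^2.$$

This matrix is tridiagonal and commutes with $J$. By the Cauchy–Schwarz inequality,

$$a(u_0-\eta u_1)^2\le4u_0^2+2u_1^2,\qquad(u_k-u_{k+1})^2\le2u_k^2+2u_{k+1}^2.$$

Hence $\omega I\preceq A\preceq(\omega+4)I=\kappa\omega I$.

Let $v$ satisfy $v_1=1$ and $(Av)_k=0$ for $k<P$. Put $\Sigma_k=\eta v_0+v_1+\dots+v_k$. Row $0$ determines $v_0$, and adding $\eta$ times row $0$ to rows $1,\dots,k$ determines the other entries:

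$$v_0=\frac{\eta}{1+\omega/a},\qquad v_{k+1}=v_k+\omega\Sigma_k\quad(1\le k\le P-2),\qquad v_P=\eta v_{P-1}+\frac{\omega\Sigma_{P-1}}{a\eta}.$$

Thus $0<v_0<\eta\le v_1\le\dots\le v_{P-1}$, and $\Sigma_k\le(k+\eta^2)v_{P-1}$ for $k<P$. Consequently

$$\frac{v_0}\eta\ge1-\frac{3\omega}4,\qquad\frac1{v_{P-1}}\ge1-\omega\Big(\frac{P(P-1)}2-1\Big),\qquad\frac{\eta v_{P-1}}{v_P}\ge1-\omega\Big(\frac{W+1}4+\frac P2\Big).$$

The three left sides lie in $(0,1]$. Their product therefore satisfies

$$\theta:=v_0/v_P\ge1-\omega(P^2/2+W/4)=1-\Delta.$$

For linear conjugate gradients from $g_0=e_0$, the vector $x_k-x_0$ lies in the span of $e_0,\dots,e_{k-1}$, and $g_k$ is a multiple of $e_k$. Hence $v^Tg_k=v_0+(Av)^T(x_k-x_0)=v_0$, so that

$$g_k=\frac{v_0}{v_k}e_k,\qquad\widehat T_k-1=\frac1{v_k^2}\sum_{j<k}v_j^2.$$

For $0<k<P$, the last expression is less than $\eta^2+P-2\le\tau^2$. For $k=P$, it exceeds $(P-1)\theta^2/\eta^2\ge W(1-\Delta)^2\ge\tau^2$. Lemma 4.1 applies. $\square$

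In the second example the test never fails, so the formula used after a rejection is irrelevant. Its tail is a self-similar orbit on a three-dimensional quadratic, as in [8–10]. Entering such an orbit by changing the function away from its minimizer is also done in [10]. We enter gradually, which controls every angle and the global condition number.

**Theorem 4.2.** *Let $0<r\le\gamma$ and $(1+r)^2<\kappa(1-r)$. There are a $C^\infty$ function in $\mathcal F_3(\kappa)$, quadratic near its minimizer, and a starting point for which Algorithm 1 never rejects and has factor $r$. In particular, $R_3\ge\min\{\gamma,\,1-4/\kappa\}$ for every $\mu_1$.*

**Proof.** Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. For $0\le p\le r$ and $c=\sqrt{1-p^2}$, put

$$Q(p)=\begin{pmatrix}p&0&-c\\c&0&p\\0&1&0\end{pmatrix},\qquad A(p)=(I-pQ^T)(I-pQ),\qquad h(p)=-(I-pQ)^{-1}Qe_1.$$

The matrix $Q=Q(p)$ is orthogonal, with determinant $-1$ and trace $p$. Its eigenvalues are $-1$ and $e^{\pm i\varphi}$, where $2\cos\varphi=1+p$. Thus $A(p)$ commutes with $Q(p)$ and has eigenvalues $(1+p)^2,\,1-p,\,1-p$. Also $A(p)h(p)=-ce_2$ and $\|h(p)\|\ge1/2$.

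*The directions.* For a large integer $K$, let $r_k=r\min\{k/K,1\}$ and $c_k=\sqrt{1-r_k^2}$. Starting from $U_0=I$ and $b_0=1$, define

$$U_{k+1}=U_kQ(r_k),\qquad b_{k+1}=\frac{r_{k+1}c_k^2}{c_{k+1}^2}\,b_k,\qquad g_k=-b_kc_kU_ke_2,\qquad d_k=b_kU_{k+1}e_1.$$

Then $d_0=-g_0$. The vector $g_{k+1}$ is parallel to $U_ke_3$, hence orthogonal to $g_k$ and $d_k$. It follows that

$$\beta_k^{PRP}=\frac{r_{k+1}b_{k+1}}{b_k},\qquad d_{k+1}=-g_{k+1}+\beta_k^{PRP}d_k,\qquad T_k=\frac1{c_k^2}\le1+\tau^2.$$

*The points.* Below, $o(1)$ refers to $K\to\infty$, uniformly in $k$. Put $\bar r=(1+r)/2$. For large $K$ we have $b_{k+1}/b_k=r_k+o(1)\le\bar r$, so we may define $x_k=-\sum_{j\ge k}d_j$. Comparing term by term, with the summable majorant $\bar r^{\,i}$, gives

$$\frac{U_k^Tx_k}{b_k}=-\sum_{i\ge0}\frac{b_{k+i}}{b_k}Q(r_k)\cdots Q(r_{k+i})e_1=h(r_k)+o(1).$$

Hence $\|x_{k+1}\|\le\bar r\|x_k\|$ for large $K$. The matrices $A_k=U_kA(r_k)U_k^T$ satisfy

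$$\epsilon_k:=g_k-A_kx_k=o(\|x_k\|),\qquad\|A_{k+1}-A_k\|=\|A(r_{k+1})-A(r_k)\|=o(1).$$

For $k\ge K$ we have $\epsilon_k=0$ and $A_k=A_K$. The symmetric matrices

$$B_k=A_k+\frac{\epsilon_kx_k^T+x_k\epsilon_k^T}{\|x_k\|^2}-\frac{(\epsilon_k^Tx_k)\,x_kx_k^T}{\|x_k\|^4}$$

satisfy $B_kx_k=g_k$ and $B_k=A_k+o(1)$.

*The function.* Fix a smooth $\psi$ equal to $1$ on $[0,\bar r]$ and to $0$ on $[1,\infty)$. Set

$$f(x)=\frac12x^TB_0x+\frac12\sum_{k=0}^{K-1}\psi\Big(\frac{\|x\|}{\|x_k\|}\Big)x^T(B_{k+1}-B_k)x.$$

This function equals $\frac12x^TB_0x$ for $\|x\|\ge\|x_0\|$ and $\frac12x^TB_Kx$ for $\|x\|\le\|x_K\|$. On the shell $\|x_{k+1}\|\le\|x\|\le\|x_k\|$, it equals

$$\frac12x^TB_kx+\frac12\psi(\|x\|/\|x_k\|)\,x^T(B_{k+1}-B_k)x.$$

Its Hessian there is $B_k+O(\|B_{k+1}-B_k\|)$, with a constant depending only on $\psi$. All Hessian eigenvalues are therefore within $o(1)$ of $[1-r,(1+r)^2]$, and $f\in\mathcal F_3(\kappa)$ for large $K$.

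Finally, $\nabla f(x_k)=g_k$, $x_{k+1}=x_k+d_k$ and $g_{k+1}^Td_k=0$. By convexity these steps are exact, so they form a run of Algorithm 1 without rejections. Since $\rho_{k+1}=r\rho_k$ for $k\ge K$, its factor is $r$. $\square$

**Remark.** The examples can be taken to satisfy the Wolfe–Powell conditions of [1] for any fixed $0<\delta<1/2$ and $\delta<\sigma<1$. The curvature condition holds at every exact step. On quadratics the decrease in $f$ is $-\frac12g_k^Ts_k$. In Theorem 4.2 it is $-(\frac12+o(1))g_k^Ts_k$, because $f(x_k)=\frac12x_k^TB_kx_k$. The lower bounds thus limit any improvement of [1, Theorem 3.2] under its own hypotheses.

**Theorem 4.3.** *Algorithm 1 has the following worst-case factors.*

*(a) If $\mu_2>1$ and $\kappa>(\mu_2+1)/(\mu_2-1)$, then $R_n\ge\chi$ for all $n\ge2$ and all $\mu_1$. Equality holds if $\mu_1\ge4$ and $\mu_2\le\sqrt3$.*

*(b) Fix $n\in\{3,4,\dots,\infty\}$, and let $\tau\to\infty$ and $\tau^2/\kappa\to0$. Then both $\inf_{\mu_1}R_n(\kappa,\mu_1,1/\tau)$ and $R_n(\kappa,\infty,1/\tau)$ have the form*

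$$1-(1+o(1))\min\Big\{\frac{C_n}\kappa,\ \frac1{2\tau^2}\Big\}.$$

*Here $C_\infty\sim2\sqrt2\,\tau$, and $C_n\sim\tau^2/(n-1)$ for finite $n$. For $\mu_1=\infty$ and quadratics only, the worst-case factor is $1-(1+o(1))C_n/\kappa$.*

*(c) As $\kappa\to\infty$, (1.4) holds. For fixed finite $n\ge3$,*

$$\inf_{\mu_1,\mu_2}R_n=1-\frac{1+o(1)}{\sqrt{2(n-1)\kappa}}.$$

*The formulas for the infima in (b) and (c) also hold if $\mu_1$ is required to be finite.*

**Proof.** (a) The hypothesis says that $\tau<\chi$, and it implies $\kappa>3$ when $\mu_2\le\sqrt3$. Apply Theorems 4.1(a) and 3.2.

(b) The minimum in (3.4) is asymptotically attained at $P=\lceil\tau/\sqrt2\rceil$ if $n=\infty$, and at $P=n-1$ otherwise. This gives the stated behavior of $C_n$. In both cases $\ell C_n=o(\kappa)$, so $\lambda_n\sim C_n/\kappa$. Also $1-\gamma\sim1/(2\tau^2)$. The upper bounds on the factors follow from Theorem 3.1, which covers large finite $\mu_1$, and from Lemma 3.3(a) for quadratics.

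For the lower bounds, use the same $P$ and take $W=(1+\varepsilon)\tau^2$ with $\varepsilon>0$ fixed. Then $\Delta\to0$, and (4.2) eventually holds. Theorem 4.1(b) gives, on quadratics and uniformly in $\mu_1$,

$$1-R_n\le(1+o(1))\frac\Delta P\le(1+\varepsilon+o(1))\frac{C_n}\kappa.$$

Let $\varepsilon\to0$. Moreover, $\gamma\le1-4/\kappa$ eventually, so Theorem 4.2 gives $R_n\ge\gamma$.

(c) For $n=\infty$, the increasing term $2\sqrt2\,\tau/\kappa$ and the decreasing term $1/(2\tau^2)$ agree at $\tau^3=\kappa/(4\sqrt2)$. Their common value is $(2/\kappa)^{2/3}$. For finite $n$, the corresponding terms agree at $\tau^4=(n-1)\kappa/2$, with value $(2(n-1)\kappa)^{-1/2}$. By (b), these choices attain the asserted rates and are asymptotically best in the regime of (b).

Any sequence of parameters with $\kappa\to\infty$ has a subsequence in that regime or in one of the following three.

1. If $\tau\le1/2$, Theorem 4.1(a) gives $1-R_n=O(1/\kappa)$.
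2. If $1/2\le\tau\le\tau_0$ for a fixed $\tau_0$, Theorem 4.1(b) with $P=2$ and $W=4+2\tau_0^2$ gives $1-R_n=O(1/\kappa)$.
3. If $\tau^2/\kappa$ is bounded away from zero, Theorem 4.2 gives $1-R_n=O(1/\kappa)$.

These bounds hold for every $\mu_1$, so none of the three cases improves on the asserted rates. $\square$

## 5. Conclusions

With a fixed threshold $\mu_2>1$ as in [1] and large $\kappa$, the method is no faster in the worst case than steepest descent. Under exact line search, lowering the threshold improves the factor to $1-(1+o(1))(2/\kappa)^{2/3}$. Neither the exponent nor the constant can be improved by any choice of the two parameters. At the optimal threshold, the periodic examples have dimension of order $\kappa^{1/3}$. On quadratics, a factor $1-c/\sqrt\kappa$ in all dimensions requires the radius $\tau$ to be at least of order $\sqrt\kappa$.

For nonquadratic functions our upper bounds are asymptotic, and all of them assume exact line search. The optimal threshold depends on $\kappa$, and Theorem 3.1 does not say how large a finite $\mu_1$ must be. The lower bounds do not apply to methods that also restart by an iteration count. We do not know whether a different formula in place of (2.1) can beat the exponent $2/3$ while keeping the test (1.2).
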